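# Encoded Negatives Miss Weak Latent Dynamics: A Sharp Threshold for the Limiting MuLTI Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

MuLTI learns a latent process from multi-view time series by pulling each code towards its prediction and pushing it away from other codes. We ask how far its identifiability guarantee can extend, for the $\ell_1$ metric, infinitely many negatives, and views that share a continuous factor. With $n$ output channels, the negative normalized loss exceeds the mutual information by at most $n\log(5/4)$. A model that ignores the past attains the value $n\log(5/4)$ up to $O(\log n)$. This creates a threshold. If the Dobrushin coefficient of the process is below $1/5$, the predictions of every near-optimal model have total spread $O(\log n)$, while its codes have spread of order $n$. When nonlinear transitions are allowed, no larger constant has this property for all processes. For each fixed $n$ and a sufficiently small coefficient, every global minimizer predicts exactly a constant. For Laplace vector autoregressions of small strength $a$ and large $n$, every affine recovery of the latents is suboptimal by $\Omega(n)$, and a code uncorrelated with all latents is optimal up to $O(ne^{-c/a}+\log n)$.

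## 1 Introduction

A latent process can be identifiable while a given training objective fails to identify it. For vector autoregressions (VAR) with Laplace noise, one full-rank transition matrix determines the latent factors, however small that matrix is [Yao et al., 2022]. It is natural to ask the same of an objective.

The MuLTI framework [Huang et al., 2023] merges the codes of several views, predicts the merged code from its past, and minimizes an $\ell_1$ contrastive loss. Its Theorem 1 states that, with infinitely many negatives, minimizers recover the latents affinely and capture their causal relations. The proof assumes that the state and its noiseless prediction are both uniform on one convex body. Under independent additive noise these two variables have different variances, so one would like to remove that hypothesis.

The obstacle is a particular feature of the loss. The positive sample is a *prediction*, whereas the negative samples are *encodings* (Eq. (5) and Algorithm 1 of that paper). The model can give these two kinds of samples different laws, and can profit from doing so without using the past.

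In this paper we compute that profit to leading order and determine when learning the dynamics can beat it. Our results concern the limit of infinitely many negatives, and our constructions use one continuous factor common to all views.

1. The profit is $\log(5/4)$ per channel as the number of channels grows (Theorem 1).
2. Below Dobrushin coefficient $1/5$, no transition function improves on it at leading order. Above $1/5$, a nonlinear transition does so for some process (Theorem 2).
3. In each fixed dimension, a small enough coefficient forces every global minimizer to predict a constant (Theorem 3).
4. For weak Laplace VARs, the corresponding lower bounds hold up to an error exponentially small in the inverse strength of the transitions (Theorem 4).

The main tool is an inequality that bounds the uniformity term of the loss using only the one-dimensional marginals of the code. All proofs are in the Appendix.

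## 2 Methodology

### 2.1 Problem Formulation

Let $(z_t)$ be a stationary process in $\mathbb R^d$, with history $U=(z_{t-1},\dots,z_{t-L})$. Each view is an injective Borel function of a subset of the coordinates of $z_t$. We assume throughout that **the first coordinate belongs to every view and its law has no atoms**.

A *model* consists of Borel view encoders, whose outputs are merged into a code $\hat z_t\in\mathbb R^n$, and a Borel transition function $f$. MuLTI takes $n=d$, and we allow any $n\ge1$. For temperature $\mu>0$, put
$$Y=\hat z_t/\mu,\qquad m=f(\hat z_{t-1},\dots,\hat z_{t-L})/\mu .$$
Both are assumed integrable. Our lower bounds use only that $Y$ is a function of $z_t$ and that $m$ is a function of $U$.

Let $k(y)=e^{-\|y\|_1}$, and let $Y_1^-,\dots,Y_M^-$ be independent draws from the law $\nu$ of $Y$. The MuLTI contrastive loss is
$$\mathcal L_{\rm contr}=-\mathbb E\log\frac{k(Y-m)}{k(Y-m)+\sum_{j=1}^M k(Y-Y_j^-)} .$$
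MuLTI also adds the residual penalty $\beta_2\mu\,\mathbb E\|Y-m\|_1$. After subtracting $\log M$, the sum converges as $M\to\infty$ to
$$\mathcal L=\lambda\,\mathbb E\|Y-m\|_1-H(\nu),\qquad H(\nu)=-\int\log(k*\nu)\,d\nu, \tag{1}$$
where $\lambda=1+\beta_2\mu$. We fix $\lambda\in[1,2)$. The contrastive loss alone has $\lambda=1$. Define
$$N_\lambda=\frac1\lambda+\frac\lambda4,\qquad \eta_\lambda=\frac{\lambda^2}{4+\lambda^2},\qquad e_n=\tfrac12\log n+3 .$$
Thus $N_1=5/4$ and $\eta_1=1/5$.

Let $\bar y$ be a vector of coordinatewise medians of $Y$. The *spreads* of the code and of the prediction are
$$S_Y=\mathbb E\|Y-\bar y\|_1,\qquad S_m=\mathbb E\|m-\bar y\|_1 .$$
If $S_m=0$, the prediction is constant and expresses no causal relation. Jensen's inequality gives $H(\nu)\le2S_Y$, so
$$S_Y\ge-\mathcal L/2. \tag{2}$$
In particular, a model with negative loss has not collapsed.

### 2.2 Blind Models and the Merge Operation

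Call a model *blind* if $f\equiv0$ and $Y$ is a function of $z_{1,t}$ alone. Every integrable law $\nu$ is the code law of a blind model, because $z_{1,t}$ has no atoms. The loss of that model is
$$J(\nu)=\lambda\int\|y\|_1\,d\nu-H(\nu).$$
Write $J_n^*=\inf_\nu J(\nu)$, the infimum over integrable laws on $\mathbb R^n$.

Every view can compute $z_{1,t}$. The views can therefore output identical shared channels and use identity permutations, which makes the merge loss of MuLTI zero. That loss is nonnegative, so adding it changes none of our bounds.

If $z_t$ is square integrable and symmetric about zero, we take $Y$ to be a function of $|z_{1,t}|$. Then $\mathbb E[z_t\mid Y]=0$, and even the best nonlinear regression of the latents on the code has $R^2=0$.

Optimality always refers to a class of models containing all blind models. Examples are Borel encoders with linear transitions, or with arbitrary Borel transitions. A model is *$\Delta$-optimal* if its loss is within $\Delta$ of the infimum over the class.

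### 2.3 The Contrastive Loss and Mutual Information

**Theorem 1 (The loss rewards codes that ignore the past).** *Every model satisfies*
$$\mathcal L\ \ge\ -I(z_t;U)-n\log N_\lambda .$$
*Some blind model satisfies $\mathcal L\le-n\log N_\lambda+e_n$.*

Independent data show that the coefficient $\log N_\lambda$ is optimal. For $\lambda=1$ the blind code is as follows. Draw the channels independently, each equal to zero with probability $2/5$ and standard Laplace otherwise. Then condition the $\ell_1$ norm to lie in a suitable unit interval.

### 2.4 The Dependence Threshold

For an event $B$ determined by $z_t$, put $p_B=\mathbb P(B\mid U)$. The *Dobrushin coefficient* [Dobrushin, 1956] is
$$\eta=\sup_B\,\big(\operatorname{ess\,sup}p_B-\operatorname{ess\,inf}p_B\big).$$
It measures how much changing the history can change the probability of a present event.

**Theorem 2 (The threshold is $\eta_\lambda$).**

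*(a) If $\eta<\eta_\lambda$, every model satisfies*
$$\mathcal L\ \ge\ -n\log N_\lambda+\tfrac12(\eta_\lambda-\eta)S_m .$$
*Hence every $\Delta$-optimal model has*
$$S_m\le\frac{2(e_n+\Delta)}{\eta_\lambda-\eta},\qquad S_Y\ge\frac{n\log N_\lambda-e_n-\Delta}{2}.$$

*(b) Let $\eta\in(\eta_\lambda,1)$, and put $q=(1-\eta)/(1-\eta_\lambda)$ and $\chi=q-1-\log q>0$. In every dimension $d$ there is a stationary Markov chain with coefficient $\eta$ for which, for every $n$, a model with a coordinatewise clipping transition has*
$$\mathcal L\le-n(\log N_\lambda+\chi)+e_n .$$
*In any class containing this model, every $\Delta$-optimal model has $S_m\ge(n\chi-e_n-\Delta)/\lambda$.*

The value $1/5$ has a short explanation. A channel of the blind code has an atom at its median, and weak information about the past does not move a conditional median off that atom. Spreading the atom over a small width $w$ gains $2w/5$ in $H$. It costs at least $(1-\eta)w/2$ in prediction error. These balance at $\eta=1/5$.

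For small enough $\eta$, the logarithmic remainder disappears.

**Theorem 3 (Minimizers predict exactly a constant).** *For every $n$, the infimum $J_n^*$ is negative and attained. There is $\eta_0>0$, depending only on $n$ and $\lambda$, such that $\eta\le\eta_0$ implies*
$$\mathcal L\ \ge\ J_n^*+2\eta_0S_m$$
*for every model. In that case a blind model is a global minimizer, and every global minimizer has an almost surely constant prediction.*

### 2.5 Parametric Causal Transitions

Now let $z_t$ be the stationary solution of
$$z_t=\sum_{\tau=1}^LA_\tau z_{t-\tau}+\epsilon_t,\qquad 0<a:=\sum_\tau\|A_\tau\|_{\rm op}\le\tfrac12, \tag{3}$$
where all noise coordinates are independent centered Laplace variables of a common scale. Rare histories have arbitrarily large effects, so $\eta=1$. A concentration argument shows that they contribute little to the loss.

**Theorem 4 (Weak Laplace autoregressions are missed).** *There are $a_0,c,C>0$, depending only on $\lambda$, such that (a) and (b) hold for all $d,L,n$ and all processes (3) with $a\le a_0$.*

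*(a) Every model satisfies*
$$\mathcal L\ge-n\log N_\lambda-Cne^{-c/a}+S_m/72 .$$

*(b) If $Y$ is an affine function of $z_t$, then $\mathcal L\ge-n\log N_\lambda+cn$ for every transition function.*

*(c) For each $n$ there are also $a_n,c_n,C_n>0$, depending only on $n$ and $\lambda$, such that for $a\le a_n$ every model satisfies*
$$\mathcal L\ge J_n^*-C_ne^{-c_n/a}+c_nS_m .$$

The process (3) is symmetric. By Theorem 1 and part (a), a blind model with $R^2=0$ is therefore $(Cne^{-c/a}+e_n)$-optimal. By part (b), it beats every affine recovery by at least $cn-e_n$.

## 3 Examples

**A full-rank VAR.** Let $n=d$, $L=1$ and $A_1=aP$, where $P$ is a cyclic permutation matrix. This process is identifiable by Theorem 2 of Yao et al. [2022]. Since $Pz_t$ has the same law as $z_t$, every affine copy of the true encoder and transition has $S_m=aS_Y$.

A global minimizer has $\mathcal L\le J_n^*$. By (2) and Theorem 4(c), it has $S_Y\ge|J_n^*|/2$ and $S_m\le C_ne^{-c_n/a}/c_n$. Hence, in every dimension and for all small enough $a$, no affine copy of the true model is a global minimizer.

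**Processes on a convex body.** Suppose that the density of $z_t$ given $U$ is proportional to
$$\omega(z)\exp(-\|z-F(U)\|_1/b),$$
where $\omega\ge0$ and the range of $F$ has $\ell_1$ diameter $D$. Each such density is at least $e^{-2D/b}$ times any other, so $\eta\le2D/b$. Theorem 3 applies once $D/b\le\eta_0/2$. This covers the preceding VAR truncated to $[-1,1]^d$, for which $D=2ad$.

The stationary law can even be uniform. Draw $z$ uniformly from the cube, and draw $\tilde z$ from the density on the cube proportional to $e^{-\|z-\tilde z\|_1/b}$. Let $F$ be the coordinatewise increasing map carrying the law of $z$ to that of $\tilde z$. Draw $z_t$ from the law of $z$ given $\tilde z=F(z_{t-1})$.

This chain has the uniform state marginal and the conditional law assumed by Huang et al. [2023]. Its transition is nonlinear and its prediction is not uniform. For large $b$, every global minimizer predicts a constant.

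**Predicted negatives.** Suppose the negatives are replaced by independent copies of $m$, with $\lambda=1$. The limiting loss is then at least $-I(z_t;U)$ by the usual InfoNCE bound [Poole et al., 2019]. For (3), the true model scaled to unit noise attains this value, because $k(Y-m)$ is proportional to the transition density. The suboptimality of the true model in Theorem 4 is therefore caused by the choice of negatives.

## 4 Related Works

**Identifiability.** The closest work is Huang et al. [2023], which adapts the argument of Zimmermann et al. [2021]. Matthes et al. [2023] and González Laiz et al. [2025] prove positive results for other contrastive objectives, whose critics can correct for a nonuniform marginal. Contrasting a prediction error with distances to encoded states also appears, with a hinge loss, in Kipf et al. [2020].

**Failures of predictive objectives.** Known causes of failure include restricted sampling of positives [Zaliaduonis et al., 2026] and competition from more persistent features [Gulati and Nemenman, 2026; arXiv:2612.26987]. Ren et al. [2026] describe how less predictable modes shrink under a variance regularizer. Klindt et al. [2026] show that squared alignment with a Gaussian constraint recovers a Gaussian autoregression at every positive correlation, and prove a converse for non-Gaussian latents. The failure studied here needs no competing feature and no shortage of channels, and the code does not collapse. We know of no earlier dependence threshold for the loss (1).

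**Similarity-sensitive entropy.** The limit (1) follows Wang and Isola [2020]. Its term $H$ is the entropy of Leinster and Cobbold [2012]. Leinster and Roff [2021] maximize this entropy on compact spaces, and Miller [2026] proves that it is concave for the Laplace kernel on the line. Our step (4) is a variant of the kernel-norm descriptions of magnitude [Meckes, 2015] and of Sinkhorn entropy [Feydy et al., 2019]. The new ingredient in Lemma 1 is a test function adapted to the marginals. We also use the cut representation of $\ell_1$ [Deza and Laurent, 1997] and the concentration argument of Gromov and Milman [1983].

## 5 Conclusion

The guarantee for the limiting MuLTI loss cannot extend to all identifiable processes, or even to all full-rank Laplace VARs. With many channels, a Dobrushin coefficient of at least $1/5$ is necessary for minimizers of the contrastive loss to have predictions of spread comparable to the code. That constant is sharp over all processes and transition functions.

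We analyzed the loss as printed in Huang et al. [2023]. We have not treated finitely many negatives or the noise discriminator, and we have not found the sharp constant for linear transitions alone. Our $\eta_0$ is not explicit and our $a_0$ is small, so the results do not conflict with the experiments of that paper, which use strong transitions.

## Appendix A: Notations and Terminology

**The limiting loss.** Put $Z_M=M^{-1}\big(k(Y-m)+\sum_jk(Y-Y_j^-)\big)$. Then $Z_M\to(k*\nu)(Y)$ almost surely, and
$$-\frac1M\sum_j\|Y-Y_j^-\|_1\le\log Z_M\le\log2 .$$
So $\log Z_M$ is uniformly integrable, which gives (1).

**Cuts.** Translating $Y$ and $m$ together preserves the loss, so in lower bounds we assume $\bar y=0$. Define
$$B_{i,\xi}=\{Y_i>\xi\}\ \text{ for }\xi\ge0,\qquad B_{i,\xi}=\{Y_i<\xi\}\ \text{ for }\xi<0 .$$
Then $\pi_i(\xi):=\mathbb P(B_{i,\xi})\le1/2$. For a nonnegative function $\Gamma$ on $[0,1/2]$, write
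$$\langle\Gamma(\pi)\rangle=\sum_{i=1}^n\int_{\mathbb R}\Gamma(\pi_i(\xi))\,d\xi .$$
In particular $\langle\pi\rangle=S_Y$. We also write $u=k*\nu$.

**The kernel space.** The reproducing kernel Hilbert space of $e^{-|\xi-\xi'|}$ is the Sobolev space $H^1(\mathbb R)$ with $\|\varphi\|^2=\frac12\int(\varphi^2+\varphi'^2)$. The space of $k$ is its $n$-fold tensor product, in which $\|\bigotimes_i\varphi_i\|=\prod_i\|\varphi_i\|$ [Aronszajn, 1950].

## Appendix B: Proofs

### B.1 Proof of Theorem 1

**Lemma 1 (The marginals bound the entropy).** *For any $0<\lambda<2$, put $G_\lambda(\pi)=(\pi-\frac12+\eta_\lambda)_+^2/(2\eta_\lambda)$. Every integrable law satisfies*
$$H(\nu)\le n\log N_\lambda+\lambda S_Y-\lambda\langle G_\lambda(\pi)\rangle .$$

*Proof.* Let $\varphi>0$ belong to the kernel space, and put $h=(\varphi/u)\mathbf 1\{\varphi/u\le T\}$. The reproducing property, Cauchy–Schwarz and $2h(y)h(y')\le h(y)^2+h(y')^2$ give
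$$\Big(\int\varphi h\,d\nu\Big)^2\le\|\varphi\|^2\iint k(y-y')h(y)h(y')\,d\nu\,d\nu\le\|\varphi\|^2\int h^2u\,d\nu .$$
Since $h^2u=\varphi h$, letting $T\to\infty$ yields
$$\int\frac{\varphi^2}{u}\,d\nu\le\|\varphi\|^2. \tag{4}$$
By Jensen's inequality,
$$H(\nu)\le\log\|\varphi\|^2-2\,\mathbb E\log\varphi(Y). \tag{5}$$

For a tensor product $\varphi$, the right side of (5) is a sum over channels. Fix a channel $i$, write $\pi=\pi_i$, and choose
$$r=\min\Big\{1,\frac{1/2-\pi}{\eta_\lambda}\Big\},\qquad s=\frac{\lambda r}2,\qquad \varphi_i(\xi)=\exp\Big(-\Big|\int_0^\xi s\Big|\Big).$$
Since $\eta_\lambda<1/2$, we have $s=\lambda/2$ outside a bounded set. Hence $\varphi_i\in H^1$ and $\int s\varphi_i^2=1$.

Using $1/N_\lambda=\lambda(1-\eta_\lambda)$, we find
$$D:=\frac{1+s^2}{2N_\lambda}-s=\frac\lambda2(1-r)(1-\eta_\lambda-\eta_\lambda r)\ge0 .$$
Therefore
$$\|\varphi_i\|^2=\frac12\int(1+s^2)\varphi_i^2=N_\lambda\Big(1+\int D\varphi_i^2\Big)\le N_\lambda\exp\int D .$$
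Also $-2\,\mathbb E\log\varphi_i(Y_i)=\int\lambda r\pi$, by Fubini's theorem. Finally,
$$D+\lambda r\pi=\lambda\big(\pi-G_\lambda(\pi)\big).$$
Indeed, if $r=1$ then $D=G_\lambda(\pi)=0$. If $r<1$, substitute $\pi=\frac12-\eta_\lambda r$ and $G_\lambda(\pi)=\eta_\lambda(1-r)^2/2$. Summing over channels in (5) proves the lemma. ∎

Medians minimize mean absolute deviation. So for every $b\in\mathbb R^n$ and $0<\lambda<2$,
$$H(\nu)\le n\log N_\lambda+\lambda\,\mathbb E\|Y-b\|_1. \tag{6}$$

**Lemma 2 (Codes on a shell).** *For $\ell\ge0$, let $T(y)=\lambda\sum_i(|y_i|-\ell)_+$. Some law $\nu$ with bounded support satisfies*
$$\int T\,d\nu-H(\nu)\le-n\log(N_\lambda+\ell)+e_n .$$

*Proof.* Let $\varphi_0(\xi)=e^{-\lambda(|\xi|-\ell)_+/2}$ and $\rho_0=\frac12(\varphi_0-\varphi_0'')$, so that $e^{-|\cdot|}*\rho_0=\varphi_0$. Explicitly,
$$\rho_0=\tfrac\lambda4(\delta_\ell+\delta_{-\ell})+\tfrac12\mathbf 1_{|\xi|\le\ell}\,d\xi+\tfrac12\big(1-\tfrac{\lambda^2}4\big)\varphi_0\mathbf 1_{|\xi|>\ell}\,d\xi .$$
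This is a positive measure, and $\int\varphi_0\,d\rho_0=N_\lambda+\ell=:K$. Put $\rho=\rho_0^{\otimes n}$. Then $k*\rho=e^{-T/2}$, and $\nu_0=K^{-n}e^{-T/2}\rho$ is a product probability measure.

Under $\nu_0$, each summand of $T$ is a mixture of zero and a standard exponential variable, so its variance is at most one. By Chebyshev's inequality, $T$ lies in an interval of length $4\sqrt n$ with probability at least $3/4$. Hence some shell $E=\{s\le T\le s+1\}$ has $\nu_0(E)\ge3/(20\sqrt n)$.

Let $\nu=\nu_0(\cdot\mid E)$. Then $\nu\le e^{-s/2}K^{-n}\rho/\nu_0(E)$, so on $E$ we have $k*\nu\le e^{-s}K^{-n}/\nu_0(E)$. It follows that
$$\int T\,d\nu-H(\nu)\le1-n\log K+\log\frac{20\sqrt n}3\le-n\log K+e_n .\qquad∎$$

*Proof of Theorem 1.* Let $\nu_U$ be the conditional law of $Y$ given $U$. Applying (6) conditionally with $b=m$ gives
$$\mathbb EH(\nu_U)\le n\log N_\lambda+\lambda\,\mathbb E\|Y-m\|_1 .$$
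The ratio $(k*\nu_U)(Y)/u(Y)$ has mean one when $U$ and $Y$ are drawn independently. The Donsker–Varadhan inequality therefore gives
$$H(\nu)-\mathbb EH(\nu_U)=\mathbb E\log\frac{(k*\nu_U)(Y)}{u(Y)}\le I(Y;U)\le I(z_t;U).$$
These two bounds prove the first claim. Lemma 2 with $\ell=0$ proves the second. ∎

### B.2 Proof of Theorem 2

**Lemma 3 (Prediction error through cuts).** *Let $\gamma\ge0$, and let $\Gamma$ be continuous and nonnegative. Suppose that $\mathbb E(2p_B-1+\gamma)_+\le\Gamma(\mathbb P(B))$ for every event $B$ determined by $z_t$ with $\mathbb P(B)\le1/2$. Then*
$$\mathbb E\|Y-m\|_1\ge S_Y+\gamma S_m-\langle\Gamma(\pi)\rangle .$$

*Proof.* Let $B=B_{i,\xi}$, and let $B'$ be the same event with $m_i$ in place of $Y_i$. Since $U$ determines $B'$,
$$\mathbb P(B\triangle B')=\mathbb P(B)+\mathbb E[(1-2p_B)\mathbf 1_{B'}]\ge\mathbb P(B)+\gamma\,\mathbb P(B')-\Gamma(\mathbb P(B)).$$
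The integrals over $\xi$ of $\mathbb P(B\triangle B')$, $\mathbb P(B)$ and $\mathbb P(B')$ are $\mathbb E|Y_i-m_i|$, $\mathbb E|Y_i|$ and $\mathbb E|m_i|$. Sum over $i$. ∎

*Proof of Theorem 2(a).* If a variable $p$ has mean $\pi$ and takes values in $[\alpha,\alpha+\eta']$, then for every $\tau$,
$$\mathbb E(p-\tau)_+\le\frac{(\pi-\tau+\eta')_+^2}{4\eta'}. \tag{7}$$
For $\tau\ge\alpha+\eta'$ the left side vanishes. For $\tau\le\alpha$ it equals $\pi-\tau$. In between, convexity bounds it by $(\alpha+\eta'-\tau)(\pi-\alpha)/\eta'$. In the last two cases, (7) follows from the arithmetic–geometric mean inequality.

Take $\eta'=\max\{\eta,\eta_\lambda/4\}$ and $\gamma=(\eta_\lambda-\eta)/2$. We claim that
$$\gamma/2+\eta'\le\sqrt{\eta'\eta_\lambda}.$$
If $\eta\le\eta_\lambda/4$, the left side is at most $\eta_\lambda/2$, which is the right side. Otherwise the claim reads $(3r-1)(r-1)\le0$, where $r=\sqrt{\eta/\eta_\lambda}\in(1/2,1)$.

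Put $w=\frac12-\mathbb P(B)\ge0$. By (7) with $\tau=(1-\gamma)/2$, and since $\eta'\le\eta_\lambda$,
$$\mathbb E(2p_B-1+\gamma)_+\le\frac{(\gamma/2+\eta'-w)_+^2}{2\eta'}\le\frac{(\eta_\lambda-w)_+^2}{2\eta_\lambda}=G_\lambda(\mathbb P(B)).$$
Combine Lemmas 1 and 3. The terms in $S_Y$ and $G_\lambda$ cancel, leaving
$$\mathcal L\ge-n\log N_\lambda+\lambda\gamma S_m .$$
By Theorem 1, a $\Delta$-optimal model has $\mathcal L\le-n\log N_\lambda+e_n+\Delta$. This and (2) give the remaining claims. ∎

*Proof of Theorem 2(b).* Let $z_{1,t}=z_{1,t-1}$ with probability $\eta$, and otherwise redraw it uniformly from $[-1,1]$. Redraw the other coordinates independently and uniformly at every step. The uniform law is stationary, and the Dobrushin coefficient is $\eta$.

Let $Y$ be a function of $z_{1,t}$ with the law from Lemma 2. Let $m$ be the previous value of $Y$, clipped coordinatewise to $[-\ell,\ell]$. Then
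$$|Y_i-m_i|\le(|Y_i|-\ell)_++|\operatorname{clip}(Y_i)-m_i| .$$
The last term vanishes when the first coordinate is copied. Otherwise it is the distance between two independent variables on $[-\ell,\ell]$ with a common distribution function $F$, and its mean is $\int2F(1-F)\le\ell$. Thus
$$\mathcal L\le-n\log(N_\lambda+\ell)+n\lambda(1-\eta)\ell+e_n .$$
Since $\lambda(1-\eta)=q/N_\lambda$, the choice $\ell=N_\lambda(1/q-1)$ gives the stated value.

By (6) and the triangle inequality, every model has $\mathcal L\ge-n\log N_\lambda-\lambda S_m$. This gives the last claim. ∎

### B.3 Proof of Theorem 3

Put $C_0=n\log N_{\lambda/2}$. Applying (6) with $\lambda/2$ gives
$$J(\nu)\ge\frac\lambda2\int\|y\|_1\,d\nu-C_0. \tag{8}$$

**Lemma 4 (Optimal blind codes exist).** *We have $J_n^*<0$. Every minimizing sequence has a subsequence that converges weakly to a minimizer. No minimizer has a constant channel.*

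*Proof.* By (8), a minimizing sequence $\nu_j$ has bounded first moments. Pass to a subsequence converging weakly to $\nu$. The functions $u_j=k*\nu_j$ are uniformly Lipschitz, so they converge locally uniformly to $u>0$. Hence, for $Y^{(j)}\sim\nu_j$, the variables $-\log u_j(Y^{(j)})$ converge in law to $-\log u(Y)$.

Fix $\theta>0$ and apply (4) to $\varphi=e^{-\theta\|y\|_1/2}$. With $V_j=(\varphi^2/u_j)(Y^{(j)})$, this gives
$$0\le-\log u_j(Y^{(j)})\le\theta\|Y^{(j)}\|_1+\log^+V_j,\qquad \mathbb EV_j\le N_\theta^n .$$
The variables $\log^+V_j$ are uniformly integrable, and $\theta$ is arbitrarily small. So the variables $-\log u_j(Y^{(j)})$ are uniformly integrable, and $H(\nu_j)\to H(\nu)$. The first moment is lower semicontinuous, so $\nu$ is a minimizer.

In one dimension, as $s\downarrow0$,
$$J\big((1-q)\delta_0+q\delta_s\big)=qs\big(\lambda-2(1-q)\big)+O(s^2).$$
Taking $q$ small shows that $J_1^*<0$. Since $J$ is additive over products, $J_n^*\le J_{n-1}^*+J_1^*<J_{n-1}^*$, where $J_0^*=0$. A law with a constant channel has $J\ge J_{n-1}^*$, so it is not a minimizer. ∎

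Associate with $\nu$ the pair $(Y,Y')$ with law $k(y-y')\,\nu(dy)\,\nu(dy')/u(y)$. Let $\operatorname{sep}_\nu(B)$ be the probability that exactly one of $Y,Y'$ lies in $B$.

**Lemma 5 (Balanced cuts separate fewer than half of the pairs).** *There is $\delta\in(0,1/4]$, depending on $n$ and $\lambda$, with the following property. If $J(\nu)\le J_n^*+\delta$ and $B$ is an open coordinate half-space with $|\nu(B)-\frac12|\le\delta$, then $\operatorname{sep}_\nu(B)\le\frac12-2\delta$.*

*Proof.* First let $\nu$ be a minimizer. Let $|\sigma|\le1$, with $\int\sigma\,d\nu=0$ and $\sigma\nu\ne0$, and put $v=(k*(\sigma\nu))/u$. Up to a term affine in $\theta$, the value $J((1+\theta\sigma)\nu)$ equals $\int(1+\theta\sigma)\log(1+\theta v)\,d\nu$. The second-order condition at $\theta=0$ gives
$$\int\sigma v\,d\nu\ge\frac12\int v^2\,d\nu>0. \tag{9}$$
The last inequality holds because $k$ has a positive Fourier transform, so that
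$$\int\sigma vu\,d\nu=\iint k(y-y')\sigma(y)\sigma(y')\,d\nu\,d\nu>0 .$$

Suppose the lemma fails. Then there are a minimizing sequence $\nu_j$ and half-spaces $B_j$ with $\nu_j(B_j)\to1/2$ and $\liminf\operatorname{sep}_{\nu_j}(B_j)\ge1/2$. By tightness, the thresholds of the $B_j$ are bounded. Along a subsequence:

- the $B_j$ use the same coordinate $i$ and orientation, and their thresholds converge to some $\xi$;
- the restrictions of $\nu_j$ to $B_j$ and to its complement converge weakly to measures $\nu^+$ and $\nu^-$, each of mass $1/2$;
- $\nu=\nu^++\nu^-$ is a minimizer.

The measures $\nu^\pm$ lie on opposite closed sides of $\{y_i=\xi\}$. If they were equal, channel $i$ would be constant, contrary to Lemma 4. So (9) applies to $\sigma=d(\nu^+-\nu^-)/d\nu$.

Put $\sigma_j=2\cdot\mathbf 1_{B_j}-1$ and $v_j=(k*(\sigma_j\nu_j))/u_j$. Then $|v_j|\le1$ and $v_j\to v$ locally uniformly. Therefore
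$$1-2\operatorname{sep}_{\nu_j}(B_j)=\int\sigma_jv_j\,d\nu_j\longrightarrow\int\sigma v\,d\nu>0,$$
a contradiction. ∎

**Lemma 6 (Spreading the middle quantiles has a linear cost).** *Let $\nu$ have medians zero. Put $I_i=\{\xi:\pi_i(\xi)>\frac12-\delta\}$ and $W=\sum_i|I_i|$. There is $c_*>0$, depending only on $n$ and $\lambda$, such that $J(\nu)-J_n^*\ge c_*W$.*

*Proof.* Assume $W>0$. Since $\delta\le1/4$, we have $W\le4S_Y$. If $J(\nu)>J_n^*+\delta$, then (8) and $J_n^*<0$ give
$$W\le8(J(\nu)+C_0)\le8(1+C_0/\delta)\big(J(\nu)-J_n^*\big).$$

Now suppose that $J(\nu)\le J_n^*+\delta$. For $s\in[0,1]$, shrink the sets $I_i$ by the map
$$\Phi_s(y)_i=y_i-(1-s)\int_0^{y_i}\mathbf 1_{I_i}.$$
Let $\nu_s$ be the law of $\Phi_s(Y)$, and put $j(s)=J(\nu_s)$. For $s>0$, the half-space defining $B_{i,\xi}$ maps to an open coordinate half-space $B^s_{i,\xi}$ of $\nu_s$-measure $\pi_i(\xi)$.

The distance $\|\Phi_s(y)-\Phi_s(y')\|_1$ is affine in $s$. Its slope is the total length of the parts of the $I_i$ between $y_i$ and $y_i'$, which is at most $W$. So we may differentiate under the integrals, and obtain
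$$j'(s)=\sum_i\int_{I_i}\Big(\lambda\pi_i(\xi)-\operatorname{sep}_{\nu_s}(B^s_{i,\xi})\Big)\,d\xi .$$
By Lemma 5 and $\lambda\ge1$, we have $j'(s)\ge\delta W$ whenever $s>0$ and $j(s)\le J_n^*+\delta$. Thus $j$ cannot reach the level $J_n^*+\delta$ from above as $s$ increases. Since $j(1)$ is at most that level, so is $j(s)$ for all $s$. Hence
$$J(\nu)=j(1)\ge j(0)+\delta W\ge J_n^*+\delta W .\qquad∎$$

The next condition covers both Theorem 3 and Theorem 4. Call the process *$(\kappa,\varepsilon)$-weak* if every event $B$ determined by $z_t$, with probability $\pi\le1/2$, satisfies
$$\mathbb E(2p_B-1+2\kappa)_+\le2\big(\pi-\tfrac12+2\kappa\big)_++\varepsilon\pi .$$
For such a process, Lemma 3 gives
$$\mathbb E\|Y-m\|_1\ge(1-\varepsilon)S_Y+2\kappa S_m-2\big\langle(\pi-\tfrac12+2\kappa)_+\big\rangle. \tag{10}$$

*Proof of Theorem 3.* Put $\eta_0=\min\{\delta/2,c_*/16\}$. Suppose that the process is $(\eta_0,\varepsilon)$-weak with $\varepsilon\le1/4$. By (10),
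$$\mathcal L\ge J(\nu)+2\eta_0S_m-4\lambda\eta_0W-\lambda\varepsilon S_Y .$$
Lemma 6 gives $4\lambda\eta_0W\le\frac12(J(\nu)-J_n^*)$. By (8) and $J_n^*<0$,
$$\lambda\varepsilon S_Y\le2\varepsilon(J(\nu)+C_0)\le\tfrac12(J(\nu)-J_n^*)+2C_0\varepsilon .$$
Consequently
$$\mathcal L\ge J_n^*+2\eta_0S_m-2C_0\varepsilon. \tag{11}$$
If $\eta\le\eta_0$, then $p_B\le\mathbb P(B)+\eta_0$ almost surely. The process is then $(\eta_0,0)$-weak, and (11) is the stated inequality. By Lemma 4 a blind model attains $J_n^*$, so every global minimizer has $S_m=0$. ∎

### B.4 Proof of Theorem 4

We use the Poincaré inequality for a vector $\epsilon$ of independent standard Laplace variables: $\operatorname{Var}F(\epsilon)\le4\,\mathbb E\|\nabla F(\epsilon)\|_2^2$ for bounded $C^1$ functions $F$ [Bobkov and Ledoux, 1997].

**Lemma 7 (Weak autoregressions rarely predict an event).** *For $0<\kappa\le1/8$, the process (3) is $(\kappa,\varepsilon)$-weak with $\varepsilon=72\cdot3^{-\kappa/(4a)}$.*

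*Proof.* Rescale so that the noise is standard Laplace. The conditional mean is
$$\theta=z_t-\epsilon_t=\sum_{j\ge1}\Psi_j\epsilon_{t-j},\qquad\text{where}\quad\sum_{j\ge1}\|\Psi_j\|_{\rm op}\le\frac a{1-a}\le2a .$$
Identify $B$ with a Borel subset of $\mathbb R^d$. Then $p_B=p(\theta)$, where $p(x)=\mathbb P(x+\epsilon_t\in B)$. The Laplace density has an integrable weak gradient, so $p$ is $C^1$, and
$$\nabla p(x)=\mathbb E\big[\mathbf 1_B(x+\epsilon_t)\operatorname{sign}(\epsilon_t)\big].$$
The signs are centered and orthonormal, and an indicator has variance at most $1/4$. Hence $\|\nabla p\|_2\le1/2$.

Apply the Poincaré inequality to truncations of the series for $\theta$, and pass to the limit. For every $C^1$ function $\phi$ this gives
$$\operatorname{Var}\phi(p_B)\le4a^2\,\mathbb E\,\phi'(p_B)^2. \tag{12}$$

Put $T(s)=\mathbb P(p_B>s)$ and $s_0=\max\{\pi,1/4\}$. Markov's inequality gives $T(s_0)\le4\pi$. Chebyshev's inequality and (12) give $T(s_0+4a)\le1/4$.

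For $s\ge s_0+4a$, apply (12) to $C^1$ functions that rise from $0$ at $s$ to $1$ at $s+4a$, with maximal slope tending to $1/(4a)$. The variance is at least $(1-T(s))\,T(s+4a)$, so
$$\tfrac12T(s+4a)\le\tfrac14\big(T(s)-T(s+4a)\big).$$
Thus $T(s+4a)\le T(s)/3$. It follows that $T(s_0+4aj)\le4\pi\cdot3^{1-j}$ for all integers $j\ge0$, and so
$$T(s_0+\kappa)\le36\pi\cdot3^{-\kappa/(4a)} .$$

On $\{p_B\le s_0+\kappa\}$ we have $(2p_B-1+2\kappa)_+\le2(\pi-\frac12+2\kappa)_+$, because $\kappa\le1/8$. On the complement, the left side is at most $2$. Taking expectations proves the lemma. ∎

*Proof of Theorem 4(a).* Apply Lemma 7 with $\kappa=1/144$, and choose $a_0$ so that $\varepsilon\le1/4$. Put
$$\lambda'=(1-\varepsilon)\lambda,\qquad R=\big\langle(\pi-\tfrac49)_+\big\rangle .$$
Since $\lambda'\ge3/4$, we have $\eta_{\lambda'}\ge9/73>1/9$. For $\pi\le1/2$,
$$G_{\lambda'}(\pi)\ge\big(\pi-\tfrac12+\tfrac12\eta_{\lambda'}\big)_+\ge\big(\pi-\tfrac49\big)_+,\qquad 2\big(\pi-\tfrac12+2\kappa\big)_+\le\tfrac12\big(\pi-\tfrac49\big)_+ .$$
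Combining (10) with Lemma 1 at $\lambda'$ gives
$$\mathcal L\ge-n\log N_{\lambda'}+2\lambda\kappa S_m+(\lambda'-\lambda/2)R .$$
Since $N_{\lambda'}\le N_\lambda/(1-\varepsilon)$, we conclude that
$$\mathcal L\ge-n(\log N_\lambda+2\varepsilon)+S_m/72+R/4. \tag{13}$$
Dropping $R\ge0$ proves (a). ∎

*Proof of Theorem 4(b).* Log-concavity of laws is preserved by products, affine maps and weak limits. So each channel of an affine code is constant or has a log-concave density. Constant channels contribute to neither $R$ nor $S_Y$.

For any other channel, on each side of zero, $\pi_i$ is a continuous log-concave function of $|\xi|$ that decreases from $1/2$ to $0$. Let $\xi_0$ be the distance at which it equals $17/36$. That side contributes at least $\xi_0/36$ to $R$.

For $|\xi|\ge\xi_0$, log-concavity gives $\pi_i(\xi)\le\frac12(17/18)^{|\xi|/\xi_0}$. So the same side contributes at most $10\xi_0$ to $S_Y$. Hence $R\ge S_Y/360$.

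By (2), $R/4\ge-\mathcal L/2880$. Substituting in (13) yields
$$\mathcal L\ge-\tfrac{2880}{2881}\,n(\log N_\lambda+2\varepsilon).$$
Since $\log N_\lambda>0$, this proves (b) after decreasing $a_0$ and $c$. ∎

*Proof of Theorem 4(c).* Apply Lemma 7 with $\kappa=\eta_0\le1/8$. Choose $a_n$ so that $\varepsilon\le1/4$, and use (11). ∎
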